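\documentclass[10pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\sep}{{\rm sep}}
\newcommand{\lca}{{\rm lca}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\def\mcL{\mathcal{L}}

\title{A constant-factor approximation algorithm for editing a graph\\ into any prescribed graph of bounded shrub-depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Cluster editing admits a constant approximation ratio, and it still does when the cluster sizes are bounded by a given capacity.
We ask how much more of the output can be prescribed, and study the extreme case in which the edited graph must be isomorphic to a given graph $H$.
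This is the graph edit distance problem, which in general is NP-hard to approximate within any constant.
We prove that for every fixed class of bounded shrub-depth it has a deterministic polynomial-time constant-factor approximation algorithm,
when $H$ belongs to the class and the input graph is arbitrary.
Such targets include disjoint unions of cliques or bicliques of given sizes, graphs of bounded tree-depth, and cographs of bounded cotree height.
The result extends to matrices under the $\ell_1$ error and to vertex labels that must be preserved.
In particular, any dissimilarity matrix can be fitted within a constant factor to a prescribed ultrametric with a bounded number of levels.
The ratio and the exponent of the running time depend on the depth and the number of colours in a tree model of the target, and on nothing else.
The algorithm rests on a cancellation theorem for the edit distance, which holds for all matrices and lets us commit to any cheap partial solution.
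\end{abstract}

\section{Introduction}
In correlation clustering~\cite{BBC04}, or {\em Cluster Editing}, a graph $G$ is to be turned into disjoint cliques by the fewest edge insertions and deletions.
The algorithm is free to choose how many cliques there are and how large they are.
Applications often remove some of this freedom.
The {\em capacitated} problem~\cite{PM15} allows at most $k$ vertices per cluster, and Ma et al.~\cite{MCC26} recently gave a $(1.7537 + \epsilon)$-approximation algorithm for it.
Their starting point is a {\em downsizing} theorem.
Cutting the oversized clusters of a partition into blocks of size $k$ gives a nearest feasible partition,
so by the triangle inequality an uncapacitated ratio $\alpha$ becomes a capacitated ratio $2\alpha + 1$.

A constant ratio thus survives a restriction on the sizes, and it is natural to ask how much of the output can be dictated before it is lost.
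One may want to fix the size of every cluster, its internal structure, and the way in which clusters nest.
We study the problem in which all of this is fixed.
Given $G$ and a {\em target} $H$ of the same order, we seek the fewest edits that make $G$ isomorphic to $H$.
The optimum is the {\em graph edit distance} of $G$ and $H$, and for unrestricted targets it is NP-hard to approximate within any constant~\cite{AKKV12}.
Downsizing relies on the vertices of a cluster being interchangeable.
This fails once clusters have internal structure, because a good solution may then have to detach parts of some clusters and use them to complete others.

\subsection{Our results}
We show that a constant ratio is attainable whenever the target has a hierarchical description of bounded depth with boundedly many colours.
A {\em $(d, m)$-model} of an integer matrix $A$ indexed by $U \times U$ consists of a rooted forest of depth at most $d$ with leaf set $U$,
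a colouring $\chi : U \to [m]$, and a function $\sigma_x : [m]^2 \to \mathbb{Z}$ for each node $x$, leaves included, such that
\[
A(u, u') = \sigma_{\lca(u, u')}(\chi(u), \chi(u'))
\]
for $u, u'$ in the same tree, and $A(u, u') = 0$ otherwise.
Here $\lca$ denotes the lowest common ancestor, and a single leaf has depth $0$.
The graphs in a class of bounded {\em shrub-depth}~\cite{GHN19} have adjacency matrices with $(d, m)$-models for some fixed $d$ and $m$.

\begin{theorem}
\label{thm:graph}
For every graph class $\mathcal{C}$ of bounded shrub-depth there are a constant $\alpha$ and a deterministic polynomial-time algorithm that,
given an arbitrary graph $G$ and a graph $H \in \mathcal{C}$ of the same order,
makes $G$ isomorphic to $H$ using at most $\alpha$ times the minimum number of edge insertions and deletions.
\end{theorem}

Theorem~\ref{thm:graph} is a special case of the following statement on quadratic assignment.

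\begin{theorem}
\label{thm:matrix}
Fix $d$ and $m$.
Given a matrix $A$ on $U$ with a $(d, m)$-model and an arbitrary integer matrix $B$ on $V$, where $|U| = |V|$,
one can deterministically compute in polynomial time a bijection $\pi : U \to V$ that minimizes
\[
\sum_{u, u' \in U} |A(u, u') - B(\pi u, \pi u')|
\]
within a factor $\alpha(d, m) = 2^{O((3m^2 + 1)^d)}$.
The same holds if the vertices carry labels, arbitrarily many, and only label-preserving bijections are allowed, provided that one exists.
\end{theorem}

The case $(d, m) = (1, 1)$ covers cluster editing in which the size and the label composition of every cluster are given.
The case $(1, 2)$ covers bicluster editing with given side sizes.
The case $(d, 1)$ covers the $\ell_1$ fitting of a dissimilarity matrix to a given ultrametric whose dendrogram has depth $d$.
Classes of bounded tree-depth, such as forests of bounded depth, have bounded shrub-depth~\cite{GHN19}.
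We know of no earlier constant ratio for all forests of a fixed depth, or for all ultrametrics of a fixed depth, even when both inputs are of that kind.

Our contribution is the range of targets.
The constants are large, and we do not improve the ratio for the capacitated problem, in which the sizes remain to be chosen.

The proof is an induction on $d$ with three ingredients.
A cancellation theorem shows that fixing a partial solution increases the optimum of the remaining instance by at most the cost of that partial solution.
A sampling argument recovers the top of one tree of the model inside $B$, and yields a short list of placements for that tree.
A minimum-cost flow then selects placements for all the trees in such a way that they can be made disjoint cheaply.

\subsection{Related work}
The best ratio for unconstrained Cluster Editing is slightly below $4/3$, by Azizeddin and Kipouridis~\cite{AK27}.
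Upper bounds on the cluster sizes were treated by Puleo and Milenkovic~\cite{PM15} and Ma et al.~\cite{MCC26}.
For a bounded number of clusters, Giotis and Guruswami~\cite{GG06} gave an approximation scheme when the bound is fixed,
and Derakhshan et al.~\cite{DGR26} gave a constant ratio in general.
For $\ell_1$ fitting by ultrametrics, Ailon and Charikar~\cite{AC11} obtained a constant ratio for a bounded number of levels,
and Cohen-Addad et al.~\cite{CDK24} removed that restriction.
In both papers the algorithm chooses the shape of the dendrogram.

Graph edit distance is NP-hard already for two trees~\cite{GRW18}, and the general positive results are additive.
Arora et al.~\cite{AFK02} achieved error $\epsilon n^2$ in quasi-polynomial time,
and Dahan et al.~\cite{DGN26} achieved it in polynomial time for graphs of bounded VC dimension.
These give no ratio when the distance is $o(n^2)$.
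The closest multiplicative result that we know is the $2$-approximation algorithm of Liu et al.~\cite{LWT26},
which requires both graphs to be disjoint unions of cliques.
Exact isomorphism for classes of bounded shrub-depth was studied through canonical decompositions by Ohlmann et al.~\cite{OPP23}.
We do not decompose $G$, and the model of $H$ need not be canonical.

Several of our steps adapt classical ideas.
The cancellation theorem applies the path-following of Garsia and Milne~\cite{GM81} to pairs of vertices.
Guessing a sample and linearizing a quadratic objective is standard for dense instances~\cite{AFK02,GG06}; here the error has to be bounded by a multiple of the optimum.
The uncrossing in Lemma~\ref{lem:separate} follows the constructions of Gomory--Hu trees~\cite{GH61} and of trees of tangles~\cite{RS91}.
Apart from network flows we use two published algorithms.
One is the $2$-approximation algorithm for minimum multiway cut~\cite{DJP94}.
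The other, needed only for Theorem~\ref{thm:graph}, computes in polynomial time a tree model of bounded depth with boundedly many colours
for the graphs in a fixed class of bounded shrub-depth~\cite{GK20}.

\subsection{Organization of the paper}
Section~2 defines a more general problem, to which the induction applies, and solves it for depth zero.
Section~3 proves the cancellation theorem.
Section~4 treats a single tree.
Section~5 treats a forest and completes the proofs, and Section~6 lists open questions.

\section{Preliminaries}
We write $\|\cdot\|$ for the sum of the absolute values of the entries of a vector or matrix, and $f(S) = \sum_{u \in S} f(u)$ for a function $f$ on vertices.
Matrices need not be symmetric.
For a matrix $A$ on $U$, a {\em boundary pair} of $S \subseteq U$ is an ordered pair with exactly one coordinate in $S$,
and $\partial_A(S)$ is the sum of $|A(u, u')|$ over these pairs.
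Being a cut function, $\partial = \partial_A$ satisfies
\begin{equation}
\label{eq:sub}
\partial(S \cap T) + \partial(S \cup T) \le \partial(S) + \partial(T), \qquad
\partial(S \setminus T) + \partial(T \setminus S) \le \partial(S) + \partial(T).
\end{equation}
A model is restricted to a subset of $U$ by deleting the nodes that have no remaining leaf below them.
Nodes with one child are kept.

\subsection{The partial alignment problem}
An {\em instance of depth $d$} is a tuple $I = (A, B, c, p)$.
Here $A$ is a matrix on $U$ given with a $(d, m)$-model, and $B$ is an arbitrary integer matrix on a disjoint set $V$ of any size.
The {\em assignment costs} $c : U \times V \to \mathbb{Z}_{\ge 0}$ and the {\em penalties} $p : U \cup V \to \mathbb{Z}_{\ge 0}$ satisfy
\begin{equation}
\label{eq:metric}
c(u, v') \le c(u, v) + c(u', v) + c(u', v'), \qquad |p(u) - p(v)| \le c(u, v)
\end{equation}
for all $u, u' \in U$ and $v, v' \in V$.
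The number $m$ is fixed throughout.

An {\em alignment} $\pi$ is a bijection from a set $\dom\pi \subseteq U$ to a set $\im\pi \subseteq V$.
Define
\[
\Delta_{A,B}(\pi) = \sum_{u, u' \in \dom\pi} |A(u, u') - B(\pi u, \pi u')| + \partial_A(\dom\pi) + \partial_B(\im\pi).
\]
The terms of the first sum are the {\em mismatches} of $\pi$.
Let $c(\pi) = \sum_{u \in \dom\pi} c(u, \pi u)$, and let $p(\pi)$ be the total penalty of the unmatched vertices of $U \cup V$.
We put
\[
w(\pi) = \Delta_{A,B}(\pi) + c(\pi), \qquad \cost(\pi) = w(\pi) + p(\pi),
\]
and $\OPT(I)$ is the minimum cost of an alignment.
Entries between two unmatched vertices cost nothing.

\begin{lemma}
\label{lem:basic}
The following hold for all alignments.
\begin{enumerate}
\item[(a)] $\Delta_{A \pm X, B \pm Y}(\pi) \le \Delta_{A,B}(\pi) + \Delta_{X,Y}(\pi)$, with equal signs, and $\Delta_{X,0}(\pi) \le \|X\|$.
\item[(b)] If $Q \subseteq V$ and $\rho$ is the restriction of $\pi$ to $\pi^{-1}(Q)$, then $w(\rho) \le w(\pi) + 2\partial_B(Q)$.
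\item[(c)] If $\pi_1, \pi_2, \ldots$ have disjoint domains and disjoint images, then $w(\bigcup_j \pi_j) \le \sum_j w(\pi_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the triangle inequality.
In (b), a new boundary pair joins a retained and a dropped vertex.
It used to cost $|A - B|$, it now costs $|A| + |B| \le |A - B| + 2|B|$, and its image is a boundary pair of $Q$.
In (c), a new mismatch $|A - B| \le |A| + |B|$ is covered by boundary terms that the union no longer pays.
\end{proof}

\begin{lemma}
\label{lem:base}
Instances of depth $0$ admit a polynomial-time $2$-approximation algorithm.
\end{lemma}
\begin{proof}
The matrix $A$ is diagonal, so the off-diagonal part of $\Delta_{A,B}(\pi)$ is the sum of $|B(v, v')|$ over the pairs $v \ne v'$ that meet $\im\pi$.
This lies between one half of $\sum_{v \in \im\pi} \partial_B(\{v\})$ and all of it.
It therefore suffices to find a minimum-cost bipartite matching in which the edge $uv$ costs $c(u, v) + |A(u, u) - B(v, v)| + \partial_B(\{v\})$
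and unmatched vertices pay their penalties.
\end{proof}

\section{A cancellation theorem}
The algorithm will repeatedly fix an alignment $\rho$ and decide that a set $Z \subseteq U$ stays unmatched.
These decisions may disagree with every optimal solution at every vertex involved.
The next theorem shows that only their cost matters.
It makes no use of the model.

\begin{theorem}[Cancellation]
\label{thm:cancel}
Let $\rho$ be an alignment of $I$, let $Z \subseteq U \setminus \dom\rho$, and put
\[
\kappa(\rho, Z) = w(\rho) + p(Z) + \partial_A(Z).
\]
Let $I'$ be the restriction of $I$ to $U' = U \setminus (\dom\rho \cup Z)$ and $V' = V \setminus \im\rho$.
Then
\begin{enumerate}
\item[(a)] $\cost_I(\rho \cup \pi') \le \cost_{I'}(\pi') + \kappa(\rho, Z)$ for every alignment $\pi'$ of $I'$;
\item[(b)] $\OPT(I') \le \OPT(I) + \kappa(\rho, Z)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In (a), the terms that involve a vertex matched by $\rho$ sum to at most $w(\rho)$, by $|A - B| \le |A| + |B|$.
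The other terms that involve $Z$ sum to at most $p(Z) + \partial_A(Z)$, and the rest form $\cost_{I'}(\pi')$.

For (b), first delete $Z$ from the instance and from an optimal alignment $\pi$.
A vertex $\pi z$ with $z \in Z$ now pays $p(\pi z) \le p(z) + c(z, \pi z)$.
A new boundary pair in $V$ pays $|B| \le |A - B| + |A|$, where the entry of $A$ is counted in $\partial_A(Z)$.
So the optimum grows by at most $p(Z) + \partial_A(Z)$, and $w(\rho)$ does not grow.
We may thus assume $Z = \emptyset$.

View $\pi$ and $\rho$ as two matchings on $U \cup V$.
A vertex of $U' \cup V'$ has no $\rho$-edge, so it is an end of a maximal alternating path.
If this path has odd length, then it joins some $u \in U'$ to some $v \in V'$, and we set $\pi' u = v$.
By the first inequality in \eqref{eq:metric} and induction, $c(u, v)$ is at most the sum of $c$ along the path.
If the path has even length, possibly zero, then its last vertex is unmatched by $\pi$, and we leave its first vertex unmatched.
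By the second inequality, the penalty of the first vertex is at most that of the last plus the sum of $c$ along the path.
The paths are disjoint, and hence
\[
c(\pi') + p(\pi') \le c(\pi) + p(\pi) + c(\rho),
\]
where the left side is evaluated in $I'$.

Next, let $\pi$ and $\rho$ act coordinatewise, which gives two matchings on $U^2 \cup V^2$.
Give each node its matrix entry as a value, and give each edge the absolute difference of its end values as a weight.
The total weight is the sum of the mismatches of $\pi$ and $\rho$.
The alternating path from a node $e \in U'^2 \cup V'^2$ follows the paths of its two coordinates until one of them stops.
There are three cases.
\begin{itemize}
\item Both stop after the same odd number of steps.
Then the path joins two pairs that correspond under $\pi'$, and their mismatch is at most its weight.
\item Both stop after the same even number of steps.
Then both coordinates of $e$ are unmatched by $\pi'$, and $e$ costs nothing.
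\item One stops before the other.
Then the last node $f$ is a boundary pair of $\pi$ if the length is even, and of $\rho$ if it is odd.
The absolute value of $e$ is at most the weight of the path plus the absolute value of $f$.
\end{itemize}
Every boundary pair of $\pi'$ falls under the third case.
If two pairs correspond under $\pi'$ and are not in the first case, then both are in the third, and their mismatch is at most the sum of their absolute values.
Each path is charged at most once, so $\Delta(\pi') \le \Delta(\pi) + \Delta(\rho)$.
Adding the two bounds proves (b).
\end{proof}

\section{An algorithm for a single tree}
In this section and the next, $d \ge 1$, and we assume a polynomial-time $\alpha$-approximation algorithm for instances of depth $d - 1$.
Here the model of $A$ is a single tree whose root is not a leaf, and the penalties are ignored.

Fix any alignment $\pi^*$, unknown to the algorithm, and let $\Delta^* = \Delta_{A,B}(\pi^*)$.
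For the analysis we identify $u$ with $\pi^* u$.
Then $U$ and $V$ overlap in $S = \dom\pi^* = \im\pi^*$, and we extend matrices on $U$ or $V$ by zeros to $\Omega = U \cup V$.
For any $X$ on $U$ and $Y$ on $V$, the quantity $\Delta_{X,Y}(\pi^*)$ is the sum of $|X - Y|$ over the pairs with at least one coordinate in $S$.

A matrix is {\em simple} if its index set has a partition into a bounded number of classes such that the matrix is constant on the product of any two of them.
Bounded always means bounded in terms of $d$ and $m$.

\subsection{Recovering the top of the tree}
We lower the depth of $A$ by subtracting a simple matrix $X$, and we find a counterpart $Y$ to subtract from $B$.
Let $\gamma = 200(d + 1)$.

\begin{lemma}
\label{lem:learn}
One can list in polynomial time pairs $(X, Y)$ of simple matrices on $U$ and $V$, each with a $(d - 1, m)$-model of $A - X$,
such that $X(u, u') = A(u, u')$ whenever $\lca(u, u')$ is the root, and for every $\pi^*$ some listed pair has $\Delta_{X,Y}(\pi^*) \le \gamma \Delta^*$.
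\end{lemma}
\begin{proof}
We construct a pair from $\pi^*$, and then observe that it is determined by boundedly many choices.

\smallskip\noindent{\em The matrix $X$.}
For an internal node $x$ and a colour $a$, order the children of $x$ by nonincreasing number of leaves of colour $a$ in $S$ below them.
Call the first five {\em $a$-heavy}, or all of them if there are fewer.
The {\em skeleton} is the least set of nodes that contains the root and all heavy children of its members.
Its size is bounded.
A {\em block} is the set of leaves below a non-skeleton child of a skeleton node.
Let $x(u)$ be the lowest skeleton node on the path from $u$ to the root, and call $t(u) = (x(u), \chi(u))$ the {\em type} of $u$.
Define
\[
X(u, u') = \sigma_{\lca(x(u), x(u'))}(\chi(u), \chi(u')).
\]
This matrix is simple, and it agrees with $A$ except on pairs inside one block.
On a block attached to $x$, subtracting $X$ amounts to subtracting $\sigma_x$ at every node.
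So the subtrees of the blocks, together with the skeleton leaves as isolated nodes, give a $(d - 1, m)$-model of $A - X$.

Suppose that $u \in U \setminus S$ lies in a block attached to $x$.
An $a$-heavy child of $x$ has at least as many $S$-leaves of colour $a$ as this block does.
Moreover, the entries of $A$ between $u$ and the former leaves equal the entries of $X$ between $u$ and the latter.
Summing over $a$ and $u$ bounds the part of $\partial_X(S)$ inside blocks by $\partial_A(S)$.
Hence
\begin{equation}
\label{eq:bdX}
\partial_X(S) \le 2\partial_A(S) \le 2\Delta^*.
\end{equation}

\noindent{\em Ideal rows.}
Consider the types $t$ that occur in $S$, say $n_t \ge 1$ times.
Let $h_t \in \mathbb{Z}^V$ agree on $S$ with a row of $X$ of type $t$, and vanish on $V \setminus S$.
Give the vertices of $V \setminus S$ an extra type $0$, with $h_0 = 0$.
Write $B_v$ for row $v$ of $B$, and set
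\[
\delta(v) = \sum_{v' \in V} |B(v, v') - A(v, v')| \quad (v \in S), \qquad
\delta(v) = \sum_{v' \in S} |B(v, v')| \quad (v \in V \setminus S).
\]
Then $\delta(V) \le \Delta^*$.
For $v \in S$ let $K_v$ be the part in $S$ of the block of $v$, empty if $v$ is a skeleton leaf.
For $v \in V \setminus S$ let $K_v = V \setminus S$.
In all cases
\begin{equation}
\label{eq:outside}
\sum_{v' \in V \setminus K_v} |B_v(v') - h_{t(v)}(v')| \le \delta(v).
\end{equation}
We also claim that, for any two types $s, t$,
\begin{equation}
\label{eq:quarter}
\sum_{v' \in K_v} |h_s(v') - h_t(v')| \le \tfrac 14 \|h_s - h_t\|.
\end{equation}
The left side is zero unless $K_v$ comes from a block, attached to $x$ say.
Fix a colour $a$.
At least three of the five $a$-heavy children of $x$ have neither the node of $s$ nor the node of $t$ in their subtrees.
On the $S$-leaves of colour $a$ below these three children, $h_s - h_t$ takes the same value as on the leaves of colour $a$ in $K_v$,
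and each of the three has at least as many such leaves as $K_v$.
Summing over $a$ gives \eqref{eq:quarter}.

\smallskip\noindent{\em Estimating the ideal rows.}
Let $t = (x, a)$ with $x$ internal, and let $\delta_t$ be the sum of $\delta$ over the $S$-leaves of colour $a$ below $x$.
Deal the children of $x$, in the above order, cyclically into three groups.
If their numbers of $S$-leaves of colour $a$ are $s_1 \ge s_2 \ge \cdots$,
then each group receives at least $(s_3 + s_4 + \cdots)/3 \ge n_t/3$ such leaves.
Pick from each group such a leaf with the least $\delta$.
The three values of $\delta$ sum to at most $3\delta_t/n_t$.

The row of $A$ of a picked leaf agrees with $h_t$ at every coordinate of $V$ that is not below the same child of $x$.
So at each coordinate, at least two of the three rows of $A$ agree with $h_t$.
The median of three numbers lies between any two of them.
Therefore the coordinatewise median of the three rows of $B$ is within $3\delta_t/n_t$ of $h_t$.
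If $x$ is a leaf, then $n_t = 1$, and the row $B_x$ satisfies the same bound with $\delta_t = \delta(x)$.

Round each coordinate of this estimate to a nearest number among $0$ and the entries of $X$, and call the result $g_t$.
Rounding at most doubles the error.
Put $g_0 = 0$ and $e_t = \|g_t - h_t\|$.
A leaf lies below at most $d + 1$ nodes, and so
\begin{equation}
\label{eq:errors}
\sum_{v \in V} e_{t(v)} \le 6 \sum_{t \ne 0} \delta_t \le 6(d + 1)\Delta^*.
\end{equation}

\noindent{\em The matrix $Y$.}
A poor estimate for a rare type might attract the rows of a frequent type, so we thin out the estimates.
Scan the types by nondecreasing $e_t$, and keep $t$ unless an already kept type $s$ has $\|h_s - h_t\| \le 4e_t$.
Then distinct kept types satisfy $\|h_s - h_{s'}\| > 4\max\{e_s, e_{s'}\}$.
Also, every type $t$ has a kept type $s$, possibly itself, with $\|h_s - h_t\| \le 4e_t$ and $e_s \le e_t$.
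Let row $v$ of $Y$ be the first kept estimate $g_{s'}$ that minimizes $\|B_v - g_{s'}\|$.

Fix $v$, let $t = t(v)$, take $s$ and $s'$ as just described, and put $W = \|h_{s'} - h_t\|$.
Whether or not $s' = s$, we have $e_{s'} \le W/4 + e_t$.
The choice of $s'$ gives
\[
\|B_v - h_{s'}\| \le \|B_v - g_s\| + e_{s'} \le \|B_v - h_t\| + 6e_t + W/4.
\]
On the other hand, treating the coordinates outside and inside $K_v$ separately, \eqref{eq:outside} and \eqref{eq:quarter} give
\[
\|B_v - h_{s'}\| - \|B_v - h_t\| \ge \left(\tfrac 34 W - 2\delta(v)\right) - \tfrac 14 W.
\]
Thus $W \le 8\delta(v) + 24e_t$, and $\|g_{s'} - h_t\| \le W + e_{s'} \le 10\delta(v) + 31e_t$.
Summed over $v \in V$, these row errors cover the mismatches between $X$ and $Y$ as well as $\partial_Y(S)$.
With \eqref{eq:bdX} and \eqref{eq:errors} we obtain
\[
\Delta_{X,Y}(\pi^*) \le (12 + 186(d + 1))\Delta^* \le \gamma\Delta^*.
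\]

The matrix $Y$ has boundedly many distinct rows and distinct entries, so it is simple.
Finally, $(X, Y)$ is determined by a bounded ancestor-closed set of nodes containing the root, and by a bounded sequence of estimates,
each of which is zero or is specified by three vertices of $V$.
We enumerate all these choices.
\end{proof}

\subsection{The linear costs}
The simple matrices must still be paid for, and we do so through assignment costs and penalties.
For $u \in U$ let $\phi(u)$ be row $u$ of $X$ followed by column $u$, both indexed by $\Omega$.
For $v \in V$ define $\psi(v)$ from $Y$ in the same way.
Put $c'(u, v) = \|\phi(u) - \psi(v)\|$.
Let $p'(u)$ and $p'(v)$ be the norms of $\phi(u)$ and $\psi(v)$ on the coordinates in $S$.
In these definitions a vertex of $S$ is regarded separately as a member of $U$ and as a member of $V$.

The pair $(c', p')$ satisfies \eqref{eq:metric}.
It depends on $\pi^*$ only through the number of vertices that $\pi^*$ maps from each class of $X$ to each class of $Y$.
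Hence there are polynomially many possibilities for it.

Let $r(u)$ be the sum of $|A(u, u')| + |A(u', u)|$ over all $u'$ such that $\lca(u, u')$ is the root.
Define the {\em drift} of an alignment $\pi$ as
\[
D(\pi, \pi^*) = r\big(\dom\pi^* \setminus \pi^{-1}(\im\pi^*)\big).
\]
A small drift means that $\pi$ places the top of the tree in the same part of $V$ as $\pi^*$ does.

\begin{lemma}
\label{lem:linear}
Let $(X, Y)$ be a listed pair, $\lambda(\pi) = c'(\pi) + p'(\pi)$ and $\Gamma = \Delta_{X,Y}(\pi^*)$.
Then $\lambda(\pi^*) = 2\Gamma$, and every alignment $\pi$ satisfies
\[
\Delta_{X,Y}(\pi) \le 3\lambda(\pi) + 2\Gamma, \qquad D(\pi, \pi^*) \le \lambda(\pi) + \Gamma.
\]
\end{lemma}
\begin{proof}
The sum $c'(\pi^*)$ counts each mismatch twice and each boundary term once, and $p'(\pi^*)$ counts each boundary term once.
So $\lambda(\pi^*) = 2\Gamma$.

For $u, u' \in \dom\pi$, with $v = \pi u$ and $v' = \pi u'$, we have
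\begin{align*}
|X(u, u') - Y(v, v')| \le {}& |X(u, u') - Y(v, u')| + |Y(v, u') - X(v, u')|\\
&+ |X(v, u') - Y(v, v')|.
\end{align*}
The first term belongs to the row part of $c'(u, v)$, and the third to the column part of $c'(u', v')$.
The second is a term of $\Gamma$, unless both $v$ and $u'$ are outside $S$, in which case it vanishes.
So the mismatches of $\pi$ sum to at most $c'(\pi) + \Gamma$.

Consider an entry of $X$ between $u \in \dom\pi$ and $u' \in U \setminus \dom\pi$.
It is counted in $c'(u, \pi u)$ if $u' \notin S$, in $p'(u')$ if $u, u' \in S$, and in $\partial_X(S)$ otherwise.
Hence $\partial_X(\dom\pi) \le \lambda(\pi) + \partial_X(S)$.
The same argument applies to $Y$, which proves the first inequality.

For the drift, note that $r(u) \le \|\phi(u)\|$.
If $u \in S$ is unmatched by $\pi$, then $\|\phi(u)\|$ is $p'(u)$ plus the contribution of $u$ to $\partial_X(S)$.
If $\pi u \notin S$, then comparing the coordinates in $U$ gives $\|\phi(u)\| \le c'(u, \pi u) + p'(\pi u)$.
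Since $p'(V \setminus S) = \partial_Y(S)$, summing these bounds proves the second inequality.
\end{proof}

\begin{theorem}[Candidate list]
\label{thm:list}
Let $\beta = 19\gamma\alpha$.
If the model of $A$ is a single tree of depth between $1$ and $d$, one can compute in polynomial time a list $\mcL$ of alignments such that,
for every alignment $\pi^*$, some $\pi \in \mcL$ satisfies $w(\pi) + D(\pi, \pi^*) \le \beta w(\pi^*)$.
\end{theorem}
\begin{proof}
For every pair $(X, Y)$ from Lemma~\ref{lem:learn} and every possible $(c', p')$,
run the $\alpha$-approximation algorithm on $I' = (A - X, B - Y, c + c', p')$ and add its output to $\mcL$.
This is an instance of depth $d - 1$ that satisfies \eqref{eq:metric}.
For the choices that correspond to $\pi^*$ we have $\Gamma \le \gamma w(\pi^*)$,
and Lemmas~\ref{lem:basic}(a) and~\ref{lem:linear} give $\cost_{I'}(\pi^*) \le w(\pi^*) + 3\Gamma \le 4\gamma w(\pi^*)$.
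By the same lemmas, the output $\pi$ satisfies
\begin{align*}
w(\pi) + D(\pi, \pi^*) &\le \Delta_{A - X, B - Y}(\pi) + c(\pi) + 4\lambda(\pi) + 3\Gamma\\
&\le 4\,\cost_{I'}(\pi) + 3\Gamma \le 19\gamma\alpha\, w(\pi^*).
\end{align*}
\end{proof}

\section{An algorithm for a forest}
From now on $U$ and $V$ are disjoint again.
Let $U_1, U_2, \ldots$ be the leaf sets of the trees of the model that have an internal root.
Their candidates may compete for the same vertices of $V$.
We resolve this competition for one dense part of each tree at a time.

A {\em rectangle} of tree $j$ is a pair $(R_j, C_j)$ of disjoint subsets of $U_j$ such that all pairs in $R_j \times C_j$ have the root as their lowest common ancestor
and have the same value $\theta_j$ of $|A|$.
Its {\em mass} $\mu$ is $\theta_j |C_j|$ at each vertex of $R_j$, is $\theta_j |R_j|$ at each vertex of $C_j$, and is zero elsewhere.
Thus $\mu(u) \le r(u)$.
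Write $M_j = \mu(U_j)$, and suppose $M_j > 0$.
If $T \subseteq U_j$ contains fractions $x$ of $R_j$ and $y$ of $C_j$, then $\mu(T) = M_j(x + y)/2$ and $\partial_A(T) \ge M_j(x + y - 2xy)/2$.
Since $4xy \le (x + y)^2$,
\begin{equation}
\label{eq:expand}
\mu(T) \le M_j/2 \quad \Longrightarrow \quad \mu(T) \le 2\partial_A(T).
\end{equation}

The main step removes almost all of the mass from the instance at a small cost.

\begin{theorem}[One round]
\label{thm:round}
Given an instance $I$ of depth $d$ and a rectangle for each tree $j$,
one can compute in polynomial time an alignment $\rho$ and a set $Z \subseteq U \setminus \dom\rho$ with
\[
\kappa(\rho, Z) + \mu\big(U \setminus (\dom\rho \cup Z)\big) \le 6000\,\beta \cdot \OPT(I).
\]
\end{theorem}

The proof occupies the next two subsections.
Trees with $M_j = 0$ are left untouched and are ignored.

\subsection{Separating the options}
Tree $j$ can be treated in two ways.
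We may {\em discard} a set $Z_j \subseteq U_j$, at the price
\[
p(Z_j) + \partial_A(Z_j) + \mu(U_j \setminus Z_j).
\]
A cheapest such set is found by a minimum cut, and $Z_j = \emptyset$ has price $M_j$.
Alternatively, we may use an alignment $\pi$ from the list that Theorem~\ref{thm:list} gives for this tree, at the price $w(\pi) + \mu(U_j \setminus \dom\pi)$.
If this price is at most $M_j/30$, we call $o = (j, \pi)$ an {\em option}.
We then denote the price by $q_o$, and put $M_o = M_j$ and $\nu_o(T) = \mu(\pi^{-1}(T))$ for $T \subseteq V$.
Note that $M_o - q_o \le \nu_o(V) \le M_o$.

If $N_1, N_2, \ldots \subseteq V$ are disjoint and $\nu_o(N_i) \le M_o/2$ for all $i$, then \eqref{eq:expand} gives
\begin{equation}
\label{eq:small}
\sum_i \nu_o(N_i) \le 2\sum_i \partial_A(\pi^{-1}(N_i)) \le 2\sum_i \partial_B(N_i) + 4q_o.
\end{equation}
The last step uses $|A| \le |B| + |A - B|$ on matched pairs, and charges each term of $\Delta_{A,B}(\pi)$ at most twice.

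We say that $o$ {\em chooses} $T$ if $\nu_o(T) > M_o/2$, and that $T$ is {\em cheap} for $o$ if $\partial_B(T) \le M_o/30$.
Applying \eqref{eq:small} to the lighter of $T$ and $V \setminus T$ shows the following.
\begin{quote}
$(*)$ \ If $T$ is cheap for $o$, then one of $T$ and $V \setminus T$ has $\nu_o$-mass at most $0.2M_o$, and the other has $\nu_o$-mass more than $0.7M_o$.
\end{quote}

\begin{lemma}
\label{lem:separate}
Let $P$ be a set of options with numbers $0 \le \tau_o \le M_o/30$.
Suppose that for any two options $o, o' \in P$ some set $T$ with $\partial_B(T) \le \min\{\tau_o, \tau_{o'}\}$ is chosen by exactly one of them.
Then one can compute in polynomial time disjoint sets $Q_o \subseteq V$ such that
\[
\sum_{o \in P} \big(\partial_B(Q_o) + \nu_o(V \setminus Q_o)\big) \le \sum_{o \in P} (24\tau_o + 16q_o).
\]
\end{lemma}
\begin{proof}
Write $\partial = \partial_B$.
We first show that there are sets achieving a quarter of this bound.
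Call $N \subseteq V$ {\em firm} if $\max\{\partial(N \cap T), \partial(N \setminus T)\} \ge \partial(N)$ for every $T$.
We split $P$ recursively into groups.
Each group owns a family of disjoint firm sets, its {\em holes}, with $\nu_o(N) \le 0.2M_o$ for every hole $N$ and every member $o$.
The {\em cell} of the group is $V$ minus its holes.
Initially there is one group and no hole.

Take a group with at least two members.
Let $T$ minimize $\partial(T)$ among the sets chosen by some but not all of them.
By assumption $\partial(T) \le \tau_o$ for every member $o$, so $T$ is cheap for all members.
Let $N$ be a hole of the group.
By firmness and \eqref{eq:sub}, one of $T \cup N$ and $T \setminus N$ has boundary at most $\partial(T)$.
Its mass differs from that of $T$ by at most $0.2M_o$, so by $(*)$ it is chosen by the same members and is again a minimizer.
Doing this for the holes one by one, we may assume that each hole lies inside $T$ or outside $T$.

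The members that choose $T$ now form one group, which owns the holes inside $T$ and the new hole $V \setminus T$.
The other members form a second group, which owns the remaining holes and the new hole $T$.
The mass condition holds by $(*)$.
To see that $T$ is firm, split it into two parts and take a member $o$ that chooses $T$.
One part has $\nu_o$-mass more than $0.35M_o$.
If its boundary were less than $\partial(T)$, then by $(*)$ it would be chosen by $o$, and by no member of the second group, contrary to minimality.
By symmetry $V \setminus T$ is firm as well.

In the end each group is a single option $o$, and the cells $Q_o$ partition $V$.
The internal nodes of a binary tree can be assigned to distinct leaves below them, so the boundaries of the splitting sets sum to at most $\sum_o \tau_o$.
Each split creates two holes, and each hole is owned by one final group.
For the holes $N$ of $o$ we have $\partial(Q_o) \le \sum_N \partial(N)$, and \eqref{eq:small} gives $\nu_o(V \setminus Q_o) \le 2\sum_N \partial(N) + 4q_o$.
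The cells therefore achieve the value $\sum_o (6\tau_o + 4q_o)$ or less.

To compute suitable sets, form the undirected graph on $V \cup P$ with weight $|B(v, v')| + |B(v', v)|$ on $vv'$ and weight $\nu_o(\{v\})$ on $ov$.
The cells give a multiway cut for the terminals $P$ of weight at most the above value.
Compute a $2$-approximate multiway cut, and let $Q_o$ consist of the vertices of $V$ in the component of $o$.
Each cut edge is counted at most twice in the objective, so the total loss is a factor $4$.
\end{proof}

\subsection{Selecting the options}
A {\em test} divides the options into two sides and has a fee.
We use two kinds of tests.
\begin{itemize}
\item For each ordered pair $(o, o')$ of options, compute by a minimum cut a set $T$ that minimizes
\begin{equation}
\label{eq:paircut}
\partial_B(T) + \nu_o(V \setminus T) + \nu_{o'}(T).
\end{equation}
The {\em cut test} $T$ separates the options that choose $T$ from those that do not, for the fee $\partial_B(T)$.
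\item For each option $o$, the {\em singleton test} separates $o$ from all other options, for the fee $M_o$.
\end{itemize}
Build a binary {\em decision tree} whose leaves are the options, by splitting each set of two or more options with a cheapest test that splits it.
Let $f(y)$ be the fee at an internal node $y$.
Fees do not decrease downwards, and the fee at the lowest common ancestor of two options is at most that of any test separating them.

A {\em selection} specifies a discarded set or an option for each tree $j$.
Let $P$ be its set of options.
A node of the decision tree is {\em branching} if both of its subtrees meet $P$, and $\sep(P)$ is the total fee of the branching nodes.
The {\em value} of the selection is the sum of its prices plus $\sep(P)$.

\begin{lemma}
\label{lem:flow}
A selection of minimum value can be computed in polynomial time.
\end{lemma}
\begin{proof}
If $n_y$ members of $P$ lie below $y$, then the subtree of $y$ has $\max\{n_y - 1, 0\}$ branching nodes.
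Let $y^-$ be the parent of $y$, with $f(y^-) = 0$ at the root.
Then
\[
\sep(P) = \sum_{y \text{ internal}} \big(f(y) - f(y^-)\big) \max\{n_y - 1, 0\},
\]
and each summand is convex in $n_y$.
Let each tree $j$ send one unit of flow to a sink.
It goes either directly, at the least discard price, or through one of the options of $j$, at the price of that option, and then up the decision tree.
On the arc leaving an internal node $y$, the first unit is free and each further unit costs $f(y) - f(y^-)$.
An integral minimum-cost flow gives an optimal selection.
\end{proof}

\begin{lemma}
\label{lem:value}
Some selection has value at most $60(\beta + 2)\,\OPT(I)$.
\end{lemma}
\begin{proof}
Let $\pi^*$ be optimal, and let $\pi^*_j$ be its restriction to $U_j$.
Put $S_j = \im\pi^*_j$, $Z^*_j = U_j \setminus \dom\pi^*_j$, $w_j = w(\pi^*_j)$ and $b_j = (\beta + 2)w_j$.
As $A$ vanishes between different trees, an entry of $B$ between $S_i$ and $S_j$ is a mismatch of $\pi^*$.
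Hence $\sum_j w_j \le 2w(\pi^*)$.

If $\mu(Z^*_j) \ge M_j/2$, discard $Z^*_j$.
By \eqref{eq:expand} the price is at most $p(Z^*_j) + 3w_j$.
Otherwise \eqref{eq:expand} gives $\mu(Z^*_j) \le 2w_j$.
Since $\mu \le r$, Theorem~\ref{thm:list} then provides a listed alignment $\pi_j$ with
\begin{equation}
\label{eq:anchor}
w(\pi_j) + \mu\big(U_j \setminus \pi_j^{-1}(S_j)\big) \le b_j.
\end{equation}
If $b_j > M_j/30$, discard the empty set, at the price $M_j \le 30b_j$.
If not, $o_j = (j, \pi_j)$ is an option of price at most $b_j$, and we select it.

We claim that two selected options $o_i, o_j$ are separated by a test of fee at most $9b$, where $b = \max\{b_i, b_j\}$.
If $\min\{M_i, M_j\} \le 9b$, a singleton test suffices.
Otherwise consider \eqref{eq:paircut} for $(o_j, o_i)$.
The sets $S_i$ and $S_j$ are disjoint, so by \eqref{eq:anchor} its value at $S_j$ is at most $w_j + b_j + b_i \le 3b < \min\{M_i, M_j\}/3$.
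The minimizer $T$ thus has fee at most $3b$, and
\[
\nu_{o_j}(T) > \left(1 - \tfrac 1{30} - \tfrac 13\right) M_j > M_j/2, \qquad \nu_{o_i}(T) < M_i/3.
\]
This proves the claim.

At a branching node, take from each of its two subtrees the selected option with the least $b_j$, breaking ties by index.
Charge the fee to the larger of these two.
The charge to $o_j$ is at most $9b_j$, and $o_j$ is not the minimum of any higher subtree, so it is charged at most once.
The value of the selection is therefore at most $p(\pi^*) + 30\sum_j b_j \le 60(\beta + 2)\,\OPT(I)$.
\end{proof}

\noindent{\sc Proof of Theorem~\ref{thm:round}. }
Compute a selection of minimum value $F$, and let $Z$ be the union of its discarded sets.
For $o \in P$ let $\tau_o$ be the fee of the lowest branching node above $o$, or zero if there is none.
A node plays this role for at most two options, so $\sum_o \tau_o \le 2\,\sep(P)$.

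Drop each option with $\tau_o > M_o/30$.
Its tree is left untouched, and leaves the mass $M_o \le 30\tau_o$ in the instance.
The lowest common ancestor of two surviving options $o, o'$ has fee at most $\min\{\tau_o, \tau_{o'}\}$.
This is less than both $M_o$ and $M_{o'}$, so the test there is a cut test.
Lemma~\ref{lem:separate} therefore applies to the survivors.

For each survivor $o = (j, \pi)$ let $\rho_j$ be the restriction of $\pi$ to $\pi^{-1}(Q_o)$, and let $\rho$ be the union of these alignments.
By Lemma~\ref{lem:basic}(b),
\[
w(\rho_j) + \mu(U_j \setminus \dom\rho_j) \le q_o + 2\partial_B(Q_o) + \nu_o(V \setminus Q_o).
\]
Over the survivors, this sums to at most $\sum_o (33q_o + 48\tau_o)$.
Adding the dropped options and the discard prices, and using Lemma~\ref{lem:basic}(c), we bound the quantity in the theorem by $96F$.
By Lemma~\ref{lem:value} this is at most $5760(\beta + 2)\,\OPT(I) \le 6000\,\beta \cdot \OPT(I)$.
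\hfill$\Box$

\subsection{The resulting approximation guarantee}
It remains to choose boundedly many rectangles that account for all the entries defined at the roots.
Fix a tree and an ordered pair $(a, a')$ of colours.
Order the children of the root by nonincreasing number of leaves of colour $a'$.
Divide them into three groups: the first child, the children in even positions, and the other children.
For each group, let $R$ be the leaves of colour $a$ below it, and let $C$ be the leaves of colour $a'$ of this tree that are not below it.
This defines $L = 3m^2$ rectangles per tree, some possibly empty.

For $u \in R$, at most $2|C|$ leaves of colour $a'$ have the root as their lowest common ancestor with $u$.
Indeed, for the first group these leaves form exactly $C$, and each of the other two groups holds at most half of the leaves of colour $a'$.

\begin{algorithm}[htbp]
\caption{The complete algorithm for depth $d$.\label{alg:main}}
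\begin{algorithmic}[1]
\Require an instance $I_0 = (A, B, c, p)$ of depth $d$;
\Ensure an alignment.
\If {($d = 0$)}
	\State \textbf{return} the alignment of Lemma~\ref{lem:base};
\EndIf
\State construct the $L$ rectangles of each tree with an internal root;
\For {($i = 1, \ldots, L$)}
	\State restrict the $i$-th rectangle of each tree to the vertices of $I_{i-1}$;
	\State compute $(\rho_i, Z_i)$ by Theorem~\ref{thm:round};\Comment{calls depth $d - 1$}
	\State obtain $I_i$ from $I_{i-1}$ by deleting $\dom\rho_i$, $\im\rho_i$ and $Z_i$;
\EndFor
\State delete the internal roots from the model of $I_L$, setting their entries to zero;
\State compute an alignment $\pi$ of the resulting instance of depth $d - 1$;
\State \textbf{return} $\rho_1 \cup \cdots \cup \rho_L \cup \pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For fixed $d$ and $m$, Algorithm~\ref{alg:main} is a deterministic polynomial-time approximation algorithm for the partial alignment problem,
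with ratio $\alpha(d, m) = 2^{O((3m^2 + 1)^d)}$.
\end{theorem}
\begin{proof}
We use induction on $d$, starting from $\alpha(0, m) = 2$.
Let $\alpha = \alpha(d - 1, m)$ and $\eta = 6000\beta$, and write $\OPT = \OPT(I_0)$.
Let $U^i$ be the part of $U$ that remains in $I_i$.
Let $\kappa_i$ and $\mu_i$ be the two terms bounded by Theorem~\ref{thm:round} in round $i$, and put $K = \sum_i (\kappa_i + \mu_i)$.
Theorem~\ref{thm:cancel}(b) gives $\OPT(I_i) \le \OPT(I_{i-1}) + \kappa_i \le (1 + \eta)\OPT(I_{i-1})$.
Consequently
\[
K \le \big((1 + \eta)^L - 1\big)\OPT, \qquad \OPT(I_L) \le \OPT + K.
\]

Let $E$ be the matrix of the entries set to zero after the last round.
Consider the original $i$-th rectangles $(R_j, C_j)$.
Splitting $C_j$ according to membership in $U^{i-1}$ gives
\[
\sum_j \theta_j\, |R_j \cap U^L|\, |C_j| \le \mu_i + \partial_A(U^{i-1}) \le \mu_i + \kappa_1 + \cdots + \kappa_{i-1} \le K.
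\]
The second inequality holds because a boundary pair of $U^{i-1}$ is paid for in the round that deletes its outer vertex.
By the property of the rectangles noted above, summing over $i$ yields $\|E\| \le 2LK$.

Removing $E$ changes the cost of any alignment by at most $\|E\|$, by Lemma~\ref{lem:basic}(a).
By Theorem~\ref{thm:cancel}(a), the output therefore costs at most
\[
K + \|E\| + \alpha\big(\OPT + K + \|E\|\big) \le (4L + 2)(1 + \eta)^L \alpha \cdot \OPT.
\]
Since $\eta = O((d + 1)\alpha)$, we obtain
\[
\log\alpha(d, m) \le (L + 1)\log\alpha(d - 1, m) + O(L\log(d + 1)),
\]
and hence $\log\alpha(d, m) = O((L + 1)^d)$.

The algorithm performs polynomial work and polynomially many calls of depth $d - 1$.
Each call has at most as many vertices as $I_0$ and numbers of polynomial encoding length.
The running time is thus polynomial for fixed $d$ and $m$.
\end{proof}

\noindent{\sc Proof of Theorems~\ref{thm:graph} and~\ref{thm:matrix}. }
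Choose an integer $\Pi > \alpha(d, m)(\|A\| + \|B\|)$.
Give every vertex the penalty $\Pi$, and let $c(u, v)$ be $\Pi$ if the labels of $u$ and $v$ differ and $0$ otherwise.
Then \eqref{eq:metric} holds.
The cost of a label-preserving bijection is the objective of Theorem~\ref{thm:matrix}, which is at most $\|A\| + \|B\|$.
Any other alignment costs at least $\Pi$.
So Algorithm~\ref{alg:main} returns a label-preserving bijection with the stated ratio.

For Theorem~\ref{thm:graph}, compute a model of $H$ by~\cite{GK20}, and let $A$ and $B$ be the adjacency matrices of $H$ and $G$.
The objective is then twice the number of edits.
\hfill$\Box$

\section{Conclusion}
A constant ratio for cluster editing survives far more than a bound on the cluster sizes.
The whole output may be prescribed, together with labels and weights, as long as it has a model of bounded depth with boundedly many colours.
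The cancellation theorem takes over the role of downsizing.
It allows the top of the target to be placed first, and leaves the detached fragments to an instance of smaller depth.

Our ratio is doubly exponential in $d$, and we do not know whether it has to grow with $d$ at all.
A constant ratio for prescribed ultrametrics of unbounded depth would be particularly interesting.
For sparse targets, the first case not covered is that of long paths.
For two directed paths whose labels spell two rearrangements of a string, the optimum in Theorem~\ref{thm:matrix} equals $2(s - 1)$,
where $s$ is the size of a minimum common partition of the two strings.
Extending the theorem to paths would thus give a constant ratio for that problem, for which the best ratio known to us is $O(\log n \log^* n)$~\cite{CM07}.

\end{document}
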